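# Completing Every Low-Rank Matrix in Polynomial Time Near Its Own Sampling Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix completion asks for an $n\times n$ matrix of rank $r$, given a uniformly random subset of its entries. Standard guarantees for efficient algorithms require about $\mu rn$ entries, where $\mu$ is the coherence of the matrix. This can be of order $n^2$ even when $\tilde O(nr)$ entries determine the matrix. We close this gap, up to logarithmic factors, for every matrix and every rank. Let $\beta$ be the largest integer such that the rows and the columns each contain $\beta$ disjoint bases. We prove that the sampling rate at which a real matrix becomes identifiable lies between $1/(3\beta)$ and $O(\log^2 n)/\beta$. We then give a polynomial-time algorithm that exactly recovers every rational matrix at rate $O(\log^3 n)/\beta$. In particular, $\mu$ can be replaced by the smallest coherence attainable by rescaling rows and columns, without knowing the rescaling. The sampling rate depends on neither the condition number nor the bit length of the entries.

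## 1 Introduction

In matrix completion, each entry of an unknown $n\times n$ matrix $M$ of rank $r$ is revealed independently with probability $p$, and the task is to fill in the rest. Every matrix has a rate $p^\star(M)$ at which the revealed entries begin to determine it. Efficient algorithms, however, are usually analyzed in terms of a different quantity, the coherence of $M$ [1, 2].

The two can be far apart. Multiplying rows and columns by positive numbers does not change which sets of entries determine a matrix, yet it can push the coherence close to its maximum. Chen, Bhojanapalli, Sanghavi and Ward [3] showed that weighted nuclear norm minimization can undo such a rescaling if suitable weights are supplied. But the weights depend on the singular subspaces of the unknown matrix. Wang, Zhang and Zhang [4] identified their computation from uniform samples as an unresolved problem, and proposed a method that works well in experiments. Behind this problem lies a more basic question:

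> Whenever uniformly random entries determine a low-rank matrix, can it be recovered in polynomial time from about the same number of entries?

**Contributions.** We answer yes, up to a factor of $O(\log^3 n)$, for every rational matrix of every rank. The governing parameter is the *packing number* $\beta(M)$. It is the largest integer $\beta$ such that the rows of $M$ contain $\beta$ disjoint bases of the row space and the columns contain $\beta$ disjoint bases of the column space. We prove that

$$\frac{1}{3\beta(M)}\le p^\star(M)\le \frac{C\log^2 n}{\beta(M)},$$

and that rate $C\log^3 n/\beta(M)$ suffices for exact recovery in polynomial time. No incoherence, regularity, general position or conditioning is assumed.

The main technical step is to complete a matrix *modulo a known subspace*. If all but $q$ dimensions of the column space are known, we recover all but $\tilde O(q/p)$ rows and columns, however large the known part is. Alternating this step between rows and columns shrinks the unknown part geometrically.

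**Related work.** Following [1, 2], the sample complexity of nuclear norm minimization has recently been reduced to $O(\mu rn\log n)$ [5, 6], and nonconvex methods come close [7]. This bound is optimal in the worst case over matrices of coherence $\mu$, but not for each matrix.

The closest algorithmic work is by Kelner, Li, Liu, Sidford and Tian [8]. They approximate 99% of the rows and columns of any rank-$r$ matrix from $\tilde O(n^{1+o(1)}r)$ entries. For full recovery they need $\tilde O(nr^{1+o(1)})$ entries under a quantitative regularity assumption, or $\tilde O(nr^{2+o(1)})$ entries for $\tilde O(1)$-incoherent matrices. Their bounds hide polylogarithmic factors in the accuracy, which become polynomial factors in the bit length for exact recovery. The leverage score estimates in [4] depend on the condition number and are too coarse to resolve scores of order $r/n$.

Algebraic methods characterize identifiability for generic matrices [9, 10], without giving an efficient algorithm near the threshold. Rank one is solved, with stability, in [11]. For adversarial sampling patterns there is evidence of computational hardness [12].

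We use several known ideas. Equalizing leverage scores by rescaling goes back to Forster [13], and Cohen et al. [14] showed that they can be capped by reweighting few rows. Zhang, Chiu and Zhang [15] track the leverage scores of the iterates to keep the condition number out of a convergence rate. Our potential is a variant of the log-determinant heuristic [16]. Measuring error outside a few unknown rows and columns, and sparsifying errors by deleting rows and columns where one is observed, are from [8]. Our covering argument combines those of [17] and [18].

## 2 Background: Completion under incoherence

Throughout, $n\ge2$ and $M\ne0$ has rank $r$. A *sample at rate $p$* is a set $\Omega$ containing each position independently with probability $p$. A *completion* is a matrix that agrees with $M$ on $\Omega$. The threshold $p^\star(M)$ is the least $p$ at which, with probability at least $1/2$, $M$ is the only real completion of rank at most $r$.

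For a subspace $\mathcal U$, let $\Pi_{\mathcal U}$ be its orthogonal projector and let $\Pi^\perp_{\mathcal U}=I-\Pi_{\mathcal U}$. The *leverage scores* of $\mathcal U$ are the diagonal entries of $\Pi_{\mathcal U}$. The *coherence* $\mu(M)$ is $n/r$ times the largest leverage score of the row and column spaces of $M$. We quote the following result for comparison only.

**Theorem 1** ([5, 6]). *For a fixed matrix $M$, with high probability, $O(\mu(M)\,rn\log n)$ uniformly random entries make $M$ the unique completion of minimum nuclear norm.*

Let $\mu^\star(M)$ be the infimum of $\mu(D_1MD_2)$ over positive diagonal matrices $D_1,D_2$. Given the best weights, Theorem 1 would hold with $\mu^\star$ in place of $\mu$. This quantity is determined by the packing number up to a constant. Appendix A.1 shows that

$$\frac{n}{2\beta(M)}\le \mu^\star(M)\,r\le\frac{2n}{\beta(M)}.\tag{1}$$

For example, let $r$ be an even divisor of $n$. Let $M$ be block diagonal with $r/2$ copies of the rank-two matrix $[1+2^{i+j}]_{i,j\le 2n/r}$. Some leverage score is at least $3/4$, so Theorem 1 is vacuous. Yet any two rows of a block span that block, and likewise for columns. Hence $\beta(M)=n/r$ and $\mu^\star(M)\le2$.

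The example also shows why completing most of the matrix once is not enough. A method that may lose $r/p$ rows and columns may lose an entire block unless $p\gtrsim r^2/n$. This exceeds $1/\beta(M)$ by a factor of $r$.

## 3 Proposed algorithm and main result

A *line* is a row or a column. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The *rank of $A$ modulo $\mathcal U$* is $\operatorname{rank}_{\mathcal U}A=\operatorname{rank}(\Pi_{\mathcal U}^\perp A)$. The restriction of $\mathcal U$ to coordinates $S$ is $\mathcal U_S$. For $B\ge1$, let $\mathbb Q_B$ be the set of rationals whose numerator and denominator have magnitude at most $2^B$.

The algorithm has an integer parameter $1\le\beta\le n$, chosen from $p$ in Appendix A.5. Set

$$K=10^6,\qquad \lambda=2/\beta,\qquad \theta=K\lambda .$$

Constants are not optimized.

**The inner loop.** The input consists of sampled entries of an $m\times n$ matrix $M$ with $m\le n$, an accuracy $\delta\in(0,1)$, and a subspace $\mathcal U\subseteq\mathbb R^m$ with leverage scores at most $\lambda$. We maintain a completion $\widehat M$, a scale $\gamma$, and diagonal weights $D_1,D_2$ with entries in $(0,1]$. They determine

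$$X=\gamma\,\Pi^\perp_{D_1\mathcal U}\,D_1\widehat MD_2.\tag{2}$$

Given a singular value decomposition $X=\sum_j\sigma_ju_jv_j^T$, put

$$Z=\sum_j\min(\sigma_j,1)\,u_jv_j^T,\qquad L=X-Z,\qquad \nu(X)=\|Z\|_* .$$

We call $\nu(X)$ the *soft rank*. The *score* of row $i$ is $\sum_j\min(\sigma_j,1)u_j(i)^2$, and column scores use $v_j$ instead. Let $h$ be the number of weights different from 1.

Start with identity weights and with $\widehat M$ equal to zero off $\Omega$. Let the initial scale $\gamma_0$ be the largest power of two not exceeding $(1+\sum_{\Omega}|M_{ij}|)^{-1}$. Let $t_0$ be the least positive integer with $2^{t_0}\gamma_0\ge n/\delta$. Run $2t_0$ rounds of the following steps.

1. **Cap.** Repeatedly halve the weight of a line whose score is at least $\theta/2$, recomputing $X$ each time. Stop at any point at which all scores are at most $\theta$.
2. **Refit.** Holding $L$ fixed, replace $\widehat M$ by a completion whose image $X^+$ under (2) minimizes $\|X^+-L\|_*$ to within an additive 1.
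3. **Zoom.** Double $\gamma$, and double every weight that is below 1.

Among rounds $t>t_0$, select one whose state after Cap minimizes $\nu(X)+\theta h$ to within an additive 1. Return its $\widehat M$, together with the sets $S_1,T_1$ of rows and columns of weight 1.

**The outer loop.** A *draft* of the original matrix $M$ is a matrix $\widetilde M\in\mathbb Q_B^{S\times T}$ with $S,T\subseteq[n]$. Empty matrices are allowed. A *pass* turns a draft into a new draft, using two fresh samples.

1. **Trim.** Find $S'\subseteq S$ minimizing $\beta\operatorname{rank}\widetilde M_{S',T}-|S'|$. Let $\mathcal U$ be the column space of $\widetilde M_{S',T}$.
2. **Scale.** Find a positive diagonal $\Delta\preceq I$ such that $\Delta\mathcal U$ has leverage scores at most $\lambda$, using Lemma 10.
3. **Complete.** Put $\delta=2^{-10Bn^2}$. Using the first sample, run the inner loop on $\Delta M_{S',[n]}$ and $\Delta\mathcal U$ with accuracy $\delta\min_i\Delta_{ii}$. Multiply the output by $\Delta^{-1}$.
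4. **Clean.** Round each entry in $S_1\times T_1$ to the element of $\mathbb Q_B$ within distance $\delta$, if there is one. Scan the entries in a fixed order, skipping deleted lines. If an entry could not be rounded, or the second sample shows that it is wrong, delete its row and its column. What remains is the new draft.

Start with $S=[n]$ and $T=\emptyset$. Perform $\lfloor\log_{10}(n/\beta)\rfloor+1$ pairs of passes, exchanging rows and columns in the second pass of each pair. Then trim once more and, with a fresh sample, solve for the columns of $M_{S',[n]}$ inside $\mathcal U$. With one last sample, solve for the rows of $M$ inside the row space of $M_{S',[n]}$.

**Theorem 2 (Main).** *There is an absolute constant $C$ with the following property. Let $M\in\mathbb Q_B^{n\times n}$ be sampled at a rational rate*

$$p\ge \frac{C\log^2 n\,\log(2n/\beta(M))}{\beta(M)}.$$

*Given $p$, $B$ and the sampled entries, the algorithm runs in time polynomial in $n$, $B$ and the input length. It outputs $M$ exactly with probability at least $1-n^{-5}$.*

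The algorithm is told neither $r$ nor $\beta(M)$. By (1), it needs $O(\mu^\star rn\log^2n\,\log(2\mu^\star r))$ entries in expectation. For the example of Section 2 this is $\tilde O(nr)$. Rectangular matrices can be padded with zeros, which does not change $\beta(M)$.

**Theorem 3 (Threshold).** *Every real $M$ satisfies $p^\star(M)\ge1/(3\beta(M))$. If $p\ge C\log^2n/\beta(M)$, then $M$ is the only real completion of rank at most $r$ with probability at least $1-2n^{-10}$.*

Together, the theorems show that every rational matrix can be recovered in polynomial time at rate $\min\{1,\,O(\log^3n)\,p^\star(M)\}$.

## 4 Key ideas for the proof

The inner loop needs only one property of its sample. Let the columns of $U$ be an orthonormal basis of $\mathcal U$. Consider matrices $E=FG^T+UY$ in which every row of $F$ and $G$, and every column of $Y$, has squared norm at most $2K\theta$. The inner dimension of $FG^T$ is unrestricted. We call $\Omega$ *good for $\mathcal U$* if every such $E$ that vanishes on $\Omega$ satisfies

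$$\|E\|_F^2\le K^{-1}\left(\|F\|_F^2+\|G\|_F^2+\|Y\|_F^2\right).\tag{3}$$

The term $\|U\|_F^2=\dim\mathcal U$ is absent from the right side. This is why the known part of the column space costs nothing.

**Lemma 4 (Sampling).** *Let $p_0=C_1\lceil\log_2n\rceil^2/\beta$, where $C_1$ is a large absolute integer. If $\mathcal U$ is fixed and has leverage scores at most $\lambda$, then a sample at rate at least $p_0$ is good for $\mathcal U$ with probability at least $1-n^{-10}$.*

Since (3) is uniform in $E$, all rounds can reuse one sample. This keeps the accuracy and the bit length out of the sampling rate. In Lemmas 5–8, assume that $\mathcal U$ has leverage scores at most $\lambda$ and that $\Omega$ is good for $\mathcal U$.

The actual error may be huge and concentrated on a few lines, so (3) does not apply to it directly. We flatten it with a second set of weights, which exist only in the analysis.

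**Lemma 5 (Stability).** *Let $D$ be diagonal with entries in $[0,1]$, at most $h$ of them different from 1. Let $Z$ have $\|Z\|\le1$ and all scores at most $\theta$. Suppose that $A$ agrees with $Z$ on $\Omega$ and that $\operatorname{rank}_{D\mathcal U}A\le k$. Put $d=k+\|Z\|_*+\lambda h$. Then there are diagonal matrices $H_1,H_2$ with entries in $(0,1]$, of which $s$ in total differ from 1, such that $E=H_1(A-Z)H_2$ satisfies*

$$s\theta\le\frac{3d}K,\qquad \|E\|_F^2\le\frac{11d}K,\qquad \|\Pi_{D\mathcal U}^\perp(Z+E)\|_*\le\frac{k+\lambda h}2+\|Z\|_F^2+\frac{5d}{\sqrt K}.$$

Because the scores of the iterate are capped, the $s$ exceptional lines carry little of its soft rank. Refit can therefore make progress without locating them.

**Lemma 6 (Soft rank descent).** *Let $\operatorname{rank}_{\mathcal U}M\le q$ with $q\ge1$, and consider the state after Cap. Then*

$$\nu(X^+)\le7(q+\lambda h)+\nu(X)/16 .$$

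*Moreover, put $\bar d=q+2\nu(X)+\lambda h$. Outside at most $3\bar d/(K\theta)$ lines, every entry of $\gamma D_1(M-\widehat M)D_2$ has magnitude at most $(11\bar d/K)^{1/2}$.*

It remains to show that few weights stay below 1. Let $\Phi(X)=\sum_j\phi(\sigma_j)$, where $\phi(\sigma)=\sigma$ for $\sigma\le1$ and $\phi(\sigma)=1+\log\sigma$ otherwise.

**Lemma 7 (Potential descent).** *Each halving lowers $\Phi$ by at least $3\theta/16$ and does not raise $\nu$. Refit raises $\Phi$ by at most $\nu(X)+1$. Zoom raises $\Phi$ by at most $7\nu(X^+)$ and multiplies $\nu$ by at most 8.*

On average over the rounds, Lemma 6 gives $\nu\lesssim q+\lambda h$, and Lemma 7 gives $\theta h\lesssim\nu+q$. Since $\lambda/\theta=1/K$ is small, both $\nu$ and $\theta h$ are $O(q)$.

**Lemma 8 (Inner loop).** *Let $\operatorname{rank}_{\mathcal U}M\le q$ with $1\le q\le3n$, and put $s_0=6000q/\theta$. The output of the inner loop satisfies the following.*

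1. *At most $s_0$ lines are omitted from $S_1$ and $T_1$.*
2. *The entries in $S_1\times T_1$ with $|\widehat M_{ij}-M_{ij}|>\delta$ are covered by at most $s_0$ lines.*
3. *$\widehat M_{S_1,T_1}$ is entrywise within $\delta$ of a matrix of rank at most $6000q$ modulo $\mathcal U_{S_1}$.*

*For rational input, the running time is polynomial in $n$, the input length and $\log(1/\delta)$.*

The *row defect* of a draft is the number of rows that are missing from $S$ or contain a wrong entry. The *column defect* is defined likewise. A column defect of $b$ hides at most $b/\beta$ dimensions of the column space. Applying Lemma 8 with this value of $q$ loses far fewer than $b$ lines.

**Lemma 9 (Defect descent).** *Let $2\beta\le\beta(M)$. Suppose that a draft has row defect at most $a$ and column defect at most $b$, where $\beta\le b\le3n$. A pass with two fresh samples at rate $p_0$ yields row defect at most $2a+b/50$ and column defect at most $b/50$. Each sample causes failure with probability at most $2n^{-9}$.*

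A pair of passes therefore shrinks both defects by a constant factor. Full proofs are in Appendix A.

## 5 Conclusions

Under uniform sampling, the packing number determines both when a matrix is identifiable and when it can be recovered efficiently, up to logarithmic factors. Coherence matters only through its minimum over rescalings.

We have not determined the optimal power of the logarithm. The all-ones matrix shows that one factor of $\log n$ beyond $1/\beta(M)$ can be necessary. Our algorithm also assumes exact rational observations, and its constants are impractical. Noise tolerance and a practical running time remain open.

## A Proof of the theoretical results

### A.1 Preliminaries

We use three facts.

**(F1) Deletion.** If the rows of $A$ contain $k$ disjoint spanning sets, then deleting $a$ rows lowers the rank by at most $a/k$. Indeed, one of the sets loses at most $a/k$ rows. Equivalently, the vectors of $\operatorname{col}A$ supported on $a$ given rows form a space of dimension at most $a/k$. The hypothesis passes to column submatrices of $A$.

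**(F2) Matroid union** (Edmonds, Nash-Williams; see [19]). Let $S$ index the rows of $A$. The largest total size of $k$ disjoint linearly independent sets of rows equals

$$\min_{S'\subseteq S}\ \big\{|S\setminus S'|+k\operatorname{rank}A_{S'}\big\}.$$

For rational $A$, a minimizer can be found in polynomial time. The equality forces every minimizer $S'$ to contain $k$ disjoint bases of the row space of $A_{S'}$.

**(F3) Reweighting few rows.** Let $\mathcal U$ have orthonormal basis $U$ and leverage scores at most $\lambda$. Let $W$ be diagonal with entries in $[0,1]$, at most $h$ of them different from 1. Let $\Pi$ project onto a space that contains $W\mathcal U$ and has dimension at most $\dim\mathcal U+k$. Then

$$\Pi=WUU^TW+Q,\qquad Q\succeq0,\qquad\operatorname{tr}Q\le k+\lambda h.$$

Indeed, $WUU^TW\preceq I$ has range inside that of $\Pi$, and its trace is at least $\dim\mathcal U-\lambda h$.

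**Lemma 10 (Scaling).** *Let the rows of $A$ contain $\beta$ disjoint bases. Repeatedly halve a row whose leverage score in the current column space exceeds $2/\beta$. This process terminates. If $A$ has at most $n$ rows and entries in $\mathbb Q_B$, it takes $O(\beta Bn^2)$ steps.*

*Proof.* Discard columns so that $A$ has full column rank, and let $\Delta$ be the current scaling. Halving a row of leverage $\ell$ multiplies $\det(A^T\Delta^2A)$ by $1-3\ell/4\le e^{-1.5/\beta}$.

After $N$ steps, one of the disjoint bases has received at most $N/\beta$ halvings. Let $c>0$ be the smallest squared determinant of these bases. The Cauchy–Binet formula gives

$$c\,4^{-N/\beta}\le\det(A^T\Delta^2A)\le e^{-1.5N/\beta}\det(A^TA).$$

Since $\log4<1.5$, this bounds $N$. For entries in $\mathbb Q_B$, we have $c\ge2^{-2Bn^2}$ and $\det(A^TA)\le(n4^B)^n$. ∎

*Proof of (1).* The upper bound is Lemma 10, applied to rows and then to columns. For the lower bound, let a rescaling of $M$ have coherence $\mu$. Deleting $a$ rows lowers its rank by at most the sum of their leverage scores, hence by at most $a\mu r/n$. By (F2), the rows contain $\lfloor n/(\mu r)\rfloor\ge n/(2\mu r)$ disjoint bases. The same holds for columns. ∎

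### A.2 Stability

*Proof of Lemma 5.* Over matrices $Y_0$ and diagonal $H_1,H_2$ with entries in $(0,1]$, minimize

$$\|H_1(A-DUY_0)H_2\|_*+\tfrac12\|Y_0H_2\|_F^2-K\theta\log(\det H_1\det H_2).$$

On a sublevel set the weights are bounded away from zero, and then $Y_0$ is bounded. So a minimizer exists. At a minimizer, put

$$Y=Y_0H_2,\qquad W=H_1D,\qquad R=H_1AH_2-WUY,$$

and let $\rho=\|R\|_*$, $y=\|Y\|_F^2$ and $x=2\rho+y$.

Splitting the singular values evenly gives factorizations $R=F_RG_R^T$ and $Z=F_ZG_Z^T$. Each factor of $R$ has squared Frobenius norm $\rho$, and each factor of $Z$ has squared Frobenius norm $\|Z\|_*$. Since $\|Z\|\le1$, the squared row norms of $F_Z$ and $G_Z$ are the scores of $Z$, so they are at most $\theta$.

*Optimality in the weights.* For row $i$, let $w=\|e_i^TF_R\|^2$. For column $j$, let $w=\|e_j^TG_R\|^2+\|Ye_j\|^2$. Recall that $\|FG^T\|_*\le\frac12(\|F\|_F^2+\|G\|_F^2)$. Multiplying the weight of this line by $e^t$ therefore changes the objective by at most

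$$\tfrac12(e^{2t}-1)w-K\theta t.$$

This must be nonnegative for $t\le0$, and also for small $t>0$ if the weight is below 1. Hence $w\le K\theta$, with equality on the $s$ lines of weight below 1. Summing over these lines gives

$$sK\theta\le x,\qquad\text{so}\qquad\lambda s\le x/K^2.\tag{4}$$

*Using the sample.* The matrix $E$ vanishes on $\Omega$, and $E=FG^T+UY$ with

$$F=[\,F_R,\ -(I-W)U,\ -H_1F_Z\,],\qquad G=[\,G_R,\ Y^T,\ H_2G_Z\,].$$

The rows of $F$ and $G$ and the columns of $Y$ have squared norm at most $K\theta+\lambda+\theta\le2K\theta$. Also $\|(I-W)U\|_F^2\le\lambda(h+s)$. So (3) and (4) give

$$\|E\|_F^2\le\frac{2\rho+2y+2\|Z\|_*+\lambda(h+s)}K\le\frac{3x+2d}K.\tag{5}$$

*Optimality in $Y$.* The objective is convex in $Y$. Its optimality condition gives a matrix $\Lambda$ with

$$\|\Lambda\|\le1,\qquad\langle\Lambda,R\rangle=\rho,\qquad Y=U^TW\Lambda .$$

Therefore $\langle\Lambda,H_1AH_2\rangle=\rho+y$. Let $\Pi$ project onto $H_1(D\mathcal U+\operatorname{col}A)$. By (F3),

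$$\|\Pi\Lambda\|_F^2=y+\operatorname{tr}(\Lambda^TQ\Lambda)\le y+k+\lambda(h+s).$$

The matrix $H_1AH_2=E+H_1ZH_2$ is fixed by $\Pi$, so

$$\rho+y=\langle\Pi\Lambda,\,E+H_1ZH_2\rangle\le\tfrac12\|\Pi\Lambda\|_F^2+\|E\|_F^2+\|Z\|_F^2.$$

Rearranging gives

$$x\le k+\lambda(h+s)+2\|E\|_F^2+2\|Z\|_F^2.\tag{6}$$

Since $\|Z\|_F^2\le\|Z\|_*$, inequalities (4)–(6) yield $x\le2d+x/K^2+(6x+4d)/K$. Hence $x\le3d$. Substituting into (4) and (5) proves the first two claims.

*The nuclear norm bound.* Write

$$Z+E=DUY+R-(I-H_1)DUY+(Z-H_1ZH_2).$$

The projector $\Pi^\perp_{D\mathcal U}$ removes the first term. By (6), the second has nuclear norm

$$\rho\le x/2\le(k+\lambda h)/2+\|Z\|_F^2+12d/K.$$

For the other terms we use $\|FG^T\|_*\le\|F\|_F\|G\|_F$. The third has nuclear norm at most $\sqrt{s\lambda y}\le3d/K$. The fourth equals $(I-H_1)Z+H_1Z(I-H_2)$, so its nuclear norm is at most $2\sqrt{s\theta\|Z\|_*}\le2\sqrt3\,d/\sqrt K$. Adding the three bounds proves the last claim. ∎

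### A.3 Soft rank and potential descent

*Proof of Lemma 6.* Note that $\operatorname{rank}L\le\|Z\|_F^2\le\nu(X)$, and that $Z$ has the same scores as $X$. Set

$$A=\gamma D_1(M-\widehat M)D_2+Z.$$

Then $A$ agrees with $Z$ on $\Omega$, and $\Pi^\perp_{D_1\mathcal U}A=\gamma\Pi^\perp_{D_1\mathcal U}D_1MD_2-L$. Lemma 5 therefore applies with $D=D_1$, $k=q+\operatorname{rank}L$ and $d\le\bar d$. It produces

$$E=\gamma H_1D_1(M-\widehat M)D_2H_2.$$

The bounds on $s$ and $\|E\|_F$ prove the second assertion of Lemma 6. Let $S,T$ be the rows and columns on which $H_1,H_2$ equal 1.

We next bound $\|Z\|_F^2$. Define $e(X)=\sum_j\sigma_j^2/(1+\sigma_j^2)$. This is the sum, over the rows $x_i$ of $X$, of the *ridge scores*

$$x_i^T(I+X^TX)^{-1}x_i=1-[(I+XX^T)^{-1}]_{ii}.$$

By the left formula, deleting other rows can only raise a ridge score. So deleting rows lowers $e$ by at most the sum of their ridge scores, and the same holds for columns. By the right formula, deleting columns can only lower the ridge score of a row. Finally, all ridge scores of $X$ are at most $\theta$, because $\sigma^2/(1+\sigma^2)\le\min(\sigma,1)$.

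Let $\bar U$ be an orthonormal basis of $D_1\mathcal U$, and let $X_c=[X_{[m],T},\ c\bar U]$. The two blocks have orthogonal column spaces, so their ridge scores add. By (F3), the leverage scores of $D_1\mathcal U$ outside $S$ sum to at most $\lambda(h+s)$. Deleting first the columns outside $T$ and then the rows outside $S$ gives

$$e\big((X_c)_S\big)\ge e(X)+\frac{c^2}{1+c^2}\dim\mathcal U-s\theta-\lambda(h+s).$$

On the other hand, the columns of $(X_c)_S+[E_{S,T},0]$ lie in the restriction to $S$ of $D_1(\mathcal U+\operatorname{col}M)$. This space has dimension at most $\dim\mathcal U+q$. The Eckart–Young theorem then gives

$$e\big((X_c)_S\big)\le\dim\mathcal U+q+\|E\|_F^2.$$

Letting $c\to\infty$ and using Lemma 5, we obtain $e(X)\le q+\lambda h+15\bar d/K$. Since $\min(\sigma^2,1)\le2\sigma^2/(1+\sigma^2)$,

$$\operatorname{rank}L\le\|Z\|_F^2\le2(q+\lambda h)+30\bar d/K.\tag{7}$$

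Because $E$ vanishes on $\Omega$, the matrix $X+\Pi^\perp_{D_1\mathcal U}E$ is feasible for Refit. Its difference from $L$ is $\Pi^\perp_{D_1\mathcal U}(Z+E)$. By Lemma 5 and (7),

$$\begin{aligned}\nu(X^+)&\le\operatorname{rank}L+\|X^+-L\|_*\\&\le1+\tfrac12(q+\lambda h)+\tfrac52\|Z\|_F^2+5\bar d/\sqrt K\\&\le1+\tfrac{11}2(q+\lambda h)+0.006\,\bar d .\end{aligned}$$

Since $q\ge1$, this is at most $7(q+\lambda h)+\nu(X)/16$. ∎

*Proof of Lemma 7.* Multiplying the weights by positive diagonal matrices $J_1,J_2$ replaces $X$ by $\Pi^\perp_{J_1D_1\mathcal U}J_1XJ_2$. The projection cannot raise a singular value. So a halving raises no singular value, and Zoom multiplies each by at most 8. This proves the claims about $\nu$. The bound on $\Phi$ for Zoom follows from $\phi(8\sigma)-\phi(\sigma)\le7\min(\sigma,1)$.

Halving row $i$ changes $X^TX$ to $X^TX-\frac34x_ix_i^T$, before the projection. The function $\psi(t)=\phi(\sqrt t)$ is concave, and $\sigma^2\psi'(\sigma^2)=\frac12\min(\sigma,1)$ for $\sigma>0$. By Jensen's inequality, $\operatorname{tr}\psi(P)\le\sum_j\psi(v_j^TPv_j)$ for every $P\succeq0$ and every orthonormal basis $(v_j)$. Taking the right singular vectors of $X$ bounds the new potential by

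$$\sum_j\psi\Big(\sigma_j^2\big(1-\tfrac34u_j(i)^2\big)\Big)\le\Phi(X)-\tfrac38\sum_j\min(\sigma_j,1)u_j(i)^2\le\Phi(X)-\tfrac3{16}\theta .$$

Columns are treated in the same way.

Finally, $\phi$ is increasing and 1-Lipschitz. Mirsky's inequality $\sum_j|\sigma_j(X^+)-\sigma_j(L)|\le\|X^+-L\|_*$ gives $\Phi(X^+)\le\Phi(L)+\|X^+-L\|_*$. Here $\Phi(L)\le\Phi(X)$, and $\|X^+-L\|_*\le\nu(X)+1$ because $X$ is feasible for Refit. ∎

### A.4 Convergence of the inner loop

*Proof of Lemma 8.* Let $\nu_t,h_t$ be the values after Cap in round $t$, and let $\nu_t^+$ be the soft rank after Refit. Let $N$ be the total number of halvings. It is finite by Lemma 7, since $\Phi\ge0$. Each doubling of a weight undoes an earlier halving, so $\sum_th_t\le N$. Put $\Sigma=\sum_t(q+\lambda h_t)$, and note that $\Sigma\ge2t_0$.

Initially $\nu\le1$ and $\Phi\le1$. Lemmas 6 and 7 give

$$\nu_{t+1}\le8\nu_t^+\le56(q+\lambda h_t)+\nu_t/2.$$

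Summing yields $\sum_t\nu_t\le114\Sigma$, and then $\sum_t\nu_t^+\le15\Sigma$. Comparing the decreases of $\Phi$ with its increases,

$$\tfrac3{16}\theta N\le1+\sum_t(\nu_t+1+7\nu_t^+)\le221\Sigma .$$

Thus $\theta N\le1200\Sigma$. It follows that

$$\Sigma\le2t_0q+\lambda N\le2t_0q+1200\Sigma/K,$$

so $\Sigma\le4t_0q$. Therefore $\sum_t(\nu_t+\theta h_t)\le5256\,t_0q$, and the selected round has $\nu+\theta h\le6000q$. This proves claim 1.

In that round, $\bar d\le13000q$ and $\gamma\ge n/\delta$. So $3\bar d/(K\theta)\le s_0$ and $(11\bar d/K)^{1/2}\le n$. Claim 2 now follows from Lemma 6.

On $S_1\times T_1$, equation (2) shows that $\widehat M-Z/\gamma$ equals $L/\gamma$ plus a matrix with columns in $\mathcal U_{S_1}$. Since $\|Z\|\le1$ and $\operatorname{rank}L\le\nu$, claim 3 follows.

*Running time.* The bounds above show that $t_0$, $N$ and every value of $\Phi$ are polynomially bounded. Hence the weights have polynomial bit length, and $\|X\|\le e^{\Phi(X)}$ is at most exponential. The map (2) is rational and has a description of polynomial size.

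The scores, $\nu$ and $L$ are Lipschitz functions of $X$, with constants polynomial in $n$. An approximate singular value decomposition therefore computes them to the slack that the algorithm allows. Refit minimizes a Lipschitz convex function over a rational affine space, and an optimum lies within distance $2n$ of $X$. The ellipsoid method [20] solves this to additive accuracy $1/2$ in polynomial time.

We round that solution to a fixed inverse-polynomial grid, project it back onto the affine space, and solve a linear system for $\widehat M$. This costs at most another $1/2$ in the objective, and prevents bit lengths from compounding across rounds. ∎

### A.5 Proof of the main result

*Proof of Lemma 9.* We follow the steps of a pass.

*Trim and Scale.* Let $S_0\subseteq S$ be the rows without a wrong entry, so that $n-|S_0|\le a$. The function $f(I)=\beta\operatorname{rank}\widetilde M_{I,T}-|I|$ is submodular and is minimized at $S'$. Hence

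$$f(S'\cap S_0)\le f(S_0)+f(S')-f(S'\cup S_0)\le f(S_0).$$

Put $x=|S_0\setminus S'|$. The rows of $M_{[n],T}$ contain $2\beta$ disjoint spanning sets, so (F1) gives

$$x\le\beta\big(\operatorname{rank}M_{S_0,T}-\operatorname{rank}M_{S'\cap S_0,T}\big)\le\frac{a+x}2 .$$

Thus $x\le a$. Moreover, $\mathcal U$ contains all but at most $b$ columns of $M_{S',[n]}$. Using (F1) for columns, we conclude that

$$n-|S'|\le2a,\qquad\operatorname{rank}_{\mathcal U}M_{S',[n]}\le b/(2\beta).\tag{8}$$

The derivation of (8) did not use $b\ge\beta$. By (F2), the rows of $\widetilde M_{S',T}$ contain $\beta$ disjoint bases, so Lemma 10 finds $\Delta$ in polynomial time.

*Complete.* The space $\Delta\mathcal U$ is independent of the first fresh sample. By Lemma 4, that sample is good with probability at least $1-n^{-10}$. Apply Lemma 8 with $q=b/\beta$. After undoing $\Delta$, its three claims hold for $M_{S',[n]}$ and $\mathcal U$ with accuracy $\delta$.

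*Clean.* Distinct elements of $\mathbb Q_B$ differ by at least $2^{-2B}$. The rounding is therefore unique, and continued fractions find it in polynomial time. By claim 2, the wrong and unroundable entries are covered by $s_0$ lines. The entries that trigger deletions lie in distinct rows and distinct columns, so there are at most $s_0$ of them. Together with claim 1, the new draft $\widetilde M^+$, indexed by $S^+\times T^+$, omits at most $2s_0$ rows of $S'$ and at most $2s_0$ columns.

Let $\Xi=\widetilde M^+-M_{S^+,T^+}$. Whenever the scan reaches a wrong entry, the second sample reveals it with probability $p_0$, independently of the past. A fixed line thus survives with more than $1/\theta$ wrong entries with probability at most $e^{-p_0/\theta}\le n^{-10}$, for $C_1$ large. So, except with probability $2n^{-9}$, every line of $\Xi$ has at most $1/\theta$ nonzero entries.

By claim 3, the matrix $[\widetilde M_{S^+,T},\ \widetilde M^+]$ is entrywise within $\delta$ of a matrix of rank at most $\dim\mathcal U_{S^+}+6000q$. Each of its minors of larger order has magnitude at most

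$$n\cdot n!\,(2^B+1)^n\,\delta<2^{-Bn^2}.$$

A nonzero minor with entries in $\mathbb Q_B$ has magnitude at least $2^{-Bn^2}$, so these minors vanish. Hence $\Xi$ has rank at most $6001q$ modulo $\mathcal U_{S^+}$.

Let $k=\operatorname{rank}\Xi$. The column space of $\Xi$ is spanned by $k$ of its columns, so $\Xi$ has at most $k/\theta$ nonzero rows. Likewise it has at most $k/\theta$ nonzero columns. Every vector of $\operatorname{col}\Xi\cap\mathcal U_{S^+}$ is the restriction of a vector of $\mathcal U$ supported on those rows and on $S'\setminus S^+$. By (F1) and $\theta\beta=2K$,

$$k\le6001q+\frac{k/\theta+2s_0}{\beta}=6001q+\frac{k+12000q}{2K}.$$

Hence $k\le7000q$, and $k/\theta\le2s_0$.

The new row defect is therefore at most $2a+4s_0$, and the new column defect is at most $4s_0$. Finally, $4s_0=12000\,b/K\le b/50$. ∎

*Proof of Theorem 2.* The algorithm uses $J=4\lfloor\log_{10}(n/\beta)\rfloor+6$ samples at rate $p_0$. It takes $\beta$ to be the smallest positive integer with $Jp_0\le p$. For $C$ large, the hypothesis and $p\le1$ imply that $\lfloor\beta(M)/2\rfloor$ is such an integer. Hence $2\beta\le\beta(M)$.

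To obtain the samples, assign each observed entry independently to a nonempty set $\omega\subseteq[J]$ with probability $p_0^{|\omega|}(1-p_0)^{J-|\omega|}/p$, and otherwise discard it. These probabilities sum to at most 1, and the result is $J$ independent samples at rate $p_0$.

Initially both defects are at most $n$. Suppose that both are at most $a$, where $\beta\le a\le n$. By Lemma 9, the first pass of a pair gives row defect at most $3a$ and column defect at most $a/50$. The transposed pass then gives row defect at most $3a/50$ and column defect at most $2a/50+3a/50$. Both are at most $a/10$. After all the pairs, both defects are less than $\beta$.

After the last Trim, (8) shows that $n-|S'|<2\beta$ and that every column of $M_{S',[n]}$ lies in $\mathcal U$. By Lemmas 10 and 4, the next sample is good for a rescaling of $\mathcal U$, except with probability $n^{-10}$. Taking $F=G=0$ and $Y$ small in (3) shows that no nonzero matrix with columns in $\mathcal U$ vanishes on this sample. The linear system therefore has the unique solution $M_{S',[n]}$.

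Since $n-|S'|<2\beta$, the set $S'$ contains a basis of the rows of $M$. So the row space of $M$ is now known. The same argument, transposed, recovers $M$ from the last sample.

The total failure probability is at most $2Jn^{-9}\le n^{-5}$. Every draft has entries in $\mathbb Q_B$, so one polynomial bounds the running time of every successful pass. The algorithm aborts if this bound is exceeded. ∎

### A.6 Proof of the threshold bounds

*Proof of Theorem 3.* For the lower bound, suppose that the columns observed in row 1 do not span the column space of $M$. Then some nonzero vector of the row space vanishes on those columns. Adding it to row 1 gives a second completion of rank at most $r$.

So at rate $p=p^\star(M)$, a random set of columns spans with probability at least $1/2$. Form $k=\lfloor1/p\rfloor$ disjoint random groups, placing each column in each group with probability $p$. At least $k/2$ groups span in expectation. The same holds for rows. Hence $1/p<k+1\le2\beta(M)+1\le3\beta(M)$.

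For the upper bound, take $\beta=\beta(M)$. By Lemma 10 we may rescale $M$ so that its column space $\mathcal U$ and its row space $\mathcal V$ have leverage scores at most $\lambda$. With probability at least $1-2n^{-10}$, $\Omega$ is good for $\mathcal U$ and its transpose is good for $\mathcal V$. Let $M'$ be a completion of rank at most $r$, and let $\Xi=M'-M$.

*Claim.* If rows $I$ and columns $J$ cover the support of $\Xi$, and $g=|I|+|J|$, then the part of the support outside the rows $I$ is covered by at most $g/10$ lines.

To prove this, let $D$ be the 0–1 diagonal matrix that removes the rows $I$. The columns of $DM'$ outside $J$ lie in $D\mathcal U$. By (F1), they have rank at least $r-g/\beta$. Since $\operatorname{rank}M'\le r$, we get $\operatorname{rank}_{D\mathcal U}(D\Xi)\le g/\beta$.

Apply Lemma 5 with $Z=0$ and $A=cD\Xi$. Here $d\le1.5\lambda g$, so $s\le g/10$. Outside $s$ lines, the entries of $cD\Xi$ are bounded independently of $c$. For $c$ large they must be zero, which proves the claim.

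Now let $I,J$ be a smallest cover of the support of $\Xi$, of size $g$. By the transposed claim, the support outside the columns $J$ is covered by rows $I'$ and columns $J'$ with $|I'|+|J'|\le g/10$. Then $I'$ and $J\cup J'$ form a cover of size at most $1.1g$. By the claim, the support outside the rows $I'$ is covered by $0.11g$ lines. So the whole support is covered by $0.21g$ lines. Minimality forces $g=0$, that is, $M'=M$. ∎

### A.7 Proof of the sampling lemma

*Proof of Lemma 4.* First let $U$ be any fixed matrix whose rows $u_i$ have norm at most 1. Consider $E=FG^T+UY$, where the rows of $F,G$ and the columns of $Y$ have norm at most 1. Call $\|F\|_F^2+\|G\|_F^2+\|Y\|_F^2$ the *mass*. It is at most $3n$. Below, $C$ denotes absolute constants. We show that, with probability at least $1-n^{-10}$, every such $E$ that vanishes on $\Omega$ satisfies

$$\|E\|_F^2\le\frac{C\log^2n}{p}\cdot\text{mass}.\tag{9}$$

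Fix an integer $d\in[1,3n]$ and a power of two $\epsilon\in(\frac1{2n},1]$. We construct a fixed set $\mathcal N$ with $\log|\mathcal N|\le Cd\epsilon^{-2}\log n$ that approximates every $E$ of mass at most $d$ entrywise to within $2\epsilon$.

*The term $UY$.* Start from $Y'=0$. While some entry $(i,j)$ of $U(Y-Y')$ exceeds $\epsilon$ in magnitude, add $\pm\epsilon u_ie_j^T$ to $Y'$, using the sign of that entry. Each step lowers $\|Y-Y'\|_F^2$ by at least $\epsilon^2$. So there are at most $(2n^2+1)^{d/\epsilon^2}$ possible final matrices $UY'$.

*The term $FG^T$.* Call a row $f$ of $F$ or $G$ *active* if $\|f\|>\epsilon$. There are at most $d/\epsilon^2$ active rows. Entries involving an inactive row are approximated by zero. For each active row, record:

- its index;
- its norm rounded up to a multiple $a_f$ of $\epsilon/4$, so that $a_f\le\min(1,2\|f\|)$;
- the signs of its inner products with the first $k_f=\lceil80a_f^2\epsilon^{-2}\log n\rceil$ vectors of one common sequence of independent standard Gaussian vectors.

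For active rows $f$ of $F$ and $g$ of $G$, let $\alpha$ be the fraction of disagreements among their first $k=\min(k_f,k_g)$ signs. Its expectation is the angle between $f$ and $g$, divided by $\pi$. By Hoeffding's inequality and a union bound, some realization of the sequence puts every $\alpha$ within $\sqrt{2\log n/k}$ of its expectation. For that realization,

$$|a_fa_g\cos(\pi\alpha)-\langle f,g\rangle|\le\frac\epsilon2+\pi a_fa_g\sqrt{\frac{2\log n}k}\le\frac\epsilon2+\frac{\pi\epsilon}{\sqrt{40}}\max(a_f,a_g)\le\epsilon .$$

The approximation depends only on the record, which has $O(d\epsilon^{-2}\log n)$ bits. Adding the approximations of the two terms gives $\mathcal N$.

*Union bound.* For $\tilde E\in\mathcal N$, consider the set of positions with $|\tilde E_{ij}|>2\epsilon$. A fixed set of $\ell$ positions misses $\Omega$ with probability at most $e^{-p\ell}$. Take a union bound over $\mathcal N$, $d$ and $\epsilon$. With probability at least $1-n^{-10}$, every such set that misses $\Omega$ has at most $Cd\epsilon^{-2}\log n/p$ elements.

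If $E$ vanishes on $\Omega$, then the set belonging to its approximation misses $\Omega$, and it contains every position with $|E_{ij}|>4\epsilon$. The entries with $4\epsilon<|E_{ij}|\le8\epsilon$ thus contribute $O(d\log n/p)$ to $\|E\|_F^2$. There are $O(\log n)$ scales. No entry exceeds 2 in magnitude, and the entries of magnitude at most $4/n$ contribute at most 16 in total. Taking $d=\lceil\text{mass}\rceil$ proves (9) when the mass is at least 1.

If the mass is $x\in(0,1)$, apply the case $d=1$ to $(x^{-1/4}F,\ x^{-1/4}G,\ x^{-1/2}Y)$. This triple has mass at most 1 and represents $x^{-1/2}E$. So (9) holds in this case too.

Finally, in the setting of the lemma, divide $U,F,G,Y$ by $\sqrt{2K\theta}$ and apply (9). This gives (3) with $2CK\theta\log^2n/p$ in place of $K^{-1}$. Since $\theta=2K/\beta$, that coefficient is at most $K^{-1}$ when $p\ge p_0$ and $C_1$ is large enough. ∎
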